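# The Critical Overlap for Iterative Block Matrix Inversion, with Applications to Gaussian Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlap between blocks is observed to speed up the iterative block matrix inversion (IBMI) algorithm, and ill-conditioning to slow it down. We determine the worst-case balance between these effects in exact arithmetic. Let $A$ be symmetric positive definite with condition number at most $\kappa\ge e$. Give each index a position on the real line, and let $b$ bound the commutator of $A$ with the positions, measured relative to $A$. For two blocks that overlap in an interval of length $\delta$, the worst-case number of iterations is
$$\kappa^{\frac4\pi\arctan\exp(-\pi\delta/2b)},$$
up to a factor polynomial in the logarithm of this quantity. The same law holds for the best approximate inverse of bandwidth $\delta$, and the upper bound extends to any number of sufficiently long consecutive blocks. The critical overlap is therefore $\frac{2b}{\pi}\log\log\kappa+O(b)$. For Gaussian kernel matrices with length scale $\sigma$, at arbitrary points in any dimension and partitioned into slabs, the worst-case critical overlap is $\frac{2\sqrt2}{\pi}\sigma\sqrt{\log\kappa}\,(\log\log\kappa+O(1))$ as $\kappa\to\infty$. Equally spaced points attain it.

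## 1. Introduction

Covariance matrices generated by smooth kernels are dense and badly conditioned, and their inverses are needed throughout Gaussian process regression and spatial statistics. The IBMI algorithm of Paterson, Pestana and Dolean [13] approximates the inverse $H=A^{-1}$ of a symmetric positive definite (SPD) matrix $A\in\mathbb R^{p\times p}$ by inverting principal sub-matrices in turn. They prove convergence for two disjoint blocks, and their experiments show two further effects. For one Gaussian radial basis function (RBF) matrix, a 5% overlap reduces the iteration count from 476 to 1. For worse conditioned RBF matrices, the overlapping algorithm misses its tolerance. This raises the question of how much overlap a given condition number requires.

For band matrices, Demko, Moss and Smith [4] showed that the inverse decays over a distance of order $\sqrt\kappa$ bandwidths. Shin, Zavala and Anitescu [15] used decay of this type to prove that overlapping iterations improve exponentially with the overlap, on a length scale polynomial in $\kappa$. Gröchenig and Klotz [8] related banded approximation of a matrix and its inverse to commutators and modulations. These results measure absolute errors, which say little when $\kappa$ is as large as $10^{13}$.

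For kernel matrices, Beatson, Light and Billings [2] interpreted domain decomposition as alternating projection. The rate proved by Wu et al. [17] for such a method depends on the smallest eigenvalue. Yokota, Barba and Knepley [19] chose overlaps for the RBF kernel by experiment. Schäfer, Sullivan and Owhadi [14] proved strong localisation results for Green's functions of elliptic operators at well spread points, a class that excludes the RBF kernel.

In statistics, covariance matrices are made sparse by tapering [5], and Kassi, Stankewitz and Szabo [12] recently studied the truncation radius for the RBF kernel. On an infinite grid, the inverse RBF matrix can be analysed with theta functions [1]. Helson and Sarason [9] characterised the stationary sequences whose past and future, separated by a gap, are at a positive angle. To our knowledge, none of this work determines the overlap that a given condition number requires.

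### 1.1. Main Contributions

Give each index $i$ a position $x_i\in\mathbb R^d$. For a unit vector $e$ let $X_e=\operatorname{diag}(e\cdot x_i)$, and define the *commutator length*
$$b(A)=\max_{|e|=1}\big\|A^{-1/2}(X_eA-AX_e)A^{-1/2}\big\|_2 .$$
Throughout, $b>0$ and $\kappa\ge e$ are upper bounds for $b(A)$ and $\operatorname{cond}_2(A)$. For an overlap $\delta\ge0$ we write
$$L=\log\kappa,\qquad g(D)=\frac4\pi\arctan e^{-D},\qquad \Lambda=L\,g\Big(\frac{\pi\delta}{2b}\Big),\qquad \delta_*=\frac{2b}{\pi}\log L. \tag{1.1}$$

- **A convergence bound for every SPD matrix.** For $d=1$ and consecutive blocks whose starting points are at least $b+\delta_*$ apart, IBMI halves the error in $O((1+\Lambda)^2e^\Lambda)$ iterations, whatever the number of blocks (Theorem 3.4). This bound falls doubly exponentially in the overlap, and is a constant from $\delta_*$ onwards.

- **Sharpness of the exponent.** For all $b,\kappa,\delta$, there is a matrix on which two-block IBMI needs $e^\Lambda/(2+\Lambda)^{O(1)}$ iterations. The same lower bound holds for the condition number left by any SPD preconditioner of bandwidth $\delta$ (Theorem 4.2).

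- **Applications.** For RBF matrices with $L\ge3$, put $\ell=\frac{2\sqrt2}{\pi}\sigma\sqrt L$. Consider two slabs with overlap $\delta\le\ell L$. Over all point sets in all dimensions, the worst contraction factor is $\tanh^2\big(\Theta(Le^{-\delta/\ell})\big)$ (Theorems 5.3 and 5.5). Thus the change from very slow convergence to convergence in one iteration occurs at $\delta=\ell\log L+O(\ell)$.

Section 2 relates IBMI to approximate inverses of short range. Sections 3 and 4 contain the general upper and lower bounds, and Section 5 treats covariance matrices. Section 6 discusses the limits of the results.

We write $C,c$ for positive absolute constants and $C_d,c_d$ for constants depending only on $d$. Their values may change from line to line.

## 2. The IBMI Algorithm and Approximate Inverses

### 2.1. The Error Recursion

Let $\mathcal I_1,\dots,\mathcal I_K$ cover $\{1,\dots,p\}$. One iteration of IBMI takes $\mathcal I=\mathcal I_1,\dots,\mathcal I_K$ in turn and replaces the symmetric approximation $\tilde H$ by
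$$\begin{bmatrix}A_{\mathcal I}^{-1}+Z\tilde H_{\mathcal I^c}Z^\top&-Z\tilde H_{\mathcal I^c}\\-\tilde H_{\mathcal I^c}Z^\top&\tilde H_{\mathcal I^c}\end{bmatrix},\qquad Z=A_{\mathcal I}^{-1}A_{\mathcal I,\mathcal I^c}. \tag{2.1}$$
The exact inverse is a fixed point. Let $P_k$ be the orthogonal projector onto $A^{1/2}\mathbb R^{\mathcal I_k}$, where $\mathbb R^{\mathcal I}$ denotes the vectors supported on $\mathcal I$. Then
$$A^{-1/2}(I-P_k)A^{1/2}=\begin{bmatrix}0&-Z\\0&I\end{bmatrix},$$
so (2.1) maps the relative error $E=I-A^{1/2}\tilde HA^{1/2}$ to $(I-P_k)E(I-P_k)$. This is the multiplicative Schwarz recursion [18] applied on both sides, and it also describes block BFGS updates [7]. Put
$$T=(I-P_K)\cdots(I-P_1),\qquad \varrho=\|T\|_2^2,\qquad N=\frac1{1-\varrho}.$$
After $r$ iterations, $\|E^{(r)}\|_2\le\varrho^r\|E^{(0)}\|_2$. Hence $\lceil N\rceil$ iterations at least halve the error.

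For $d=1$, a *slab partition with overlap $\delta$ and stride $h>0$* consists of the sets
$$\mathcal I_k=\{i:\ a_k\le x_i\le a_{k+1}+\delta\},\qquad a_1=-\infty,\quad a_{K+1}=\infty,\quad a_{k+1}-a_k\ge h,$$
taken in the order $k=1,\dots,K$. When $K=2$ we allow $h=\infty$. For data in higher dimensions, $x_i$ can be one coordinate of the $i$th point.

### 2.2. The Two-Block Case

The range of $I-P_k$ is $A^{-1/2}\mathbb R^{\mathcal I_k^c}$. For $K=2$, therefore, $\sqrt\varrho$ is the cosine of the angle between $\mathbb R^{\mathcal I_1^c}$ and $\mathbb R^{\mathcal I_2^c}$ in the inner product $u^\top Hv$. Also $(T^r)^\top T^r=(T^\top T)^{2r-1}$, so the zero initial guess gives $\|E^{(r)}\|_2=\varrho^{2r-1}$. In this case $N$ is, up to a constant factor, the number of iterations needed to halve the error.

We say that $M$ has *range* $\delta$ if $M_{ij}=0$ whenever $|x_i-x_j|>\delta$. Define
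$$\kappa_\delta=\inf\Big\{\frac{\lambda_{\max}(MA)}{\lambda_{\min}(MA)}:\ M\text{ is SPD with range }\delta\Big\},\qquad \gamma(\delta)=\frac{\kappa_\delta-1}{\kappa_\delta+1}.$$
The following is a form of Wielandt's inequality [10].

**Lemma 2.1.** *If the supports of $u$ and $v$ are more than $\delta$ apart, then $|u^\top Hv|\le\gamma(\delta)\|u\|_H\|v\|_H$. In particular, two slabs with overlap $\delta$ satisfy*
$$\frac{1+\sqrt\varrho}{1-\sqrt\varrho}\le\min(\kappa_\delta,4N). \tag{2.2}$$

*Proof.* Let $M\preceq H\preceq\kappa'M$ with $M$ of range $\delta$, and let $\|u\|_H=\|v\|_H=1$. Since $\|u+v\|_M=\|u-v\|_M$, we have $1+u^\top Hv\le\kappa'(1-u^\top Hv)$. The same holds for $-v$, and we take the infimum over $\kappa'$. Finally, the left side of (2.2) equals $(1+\sqrt\varrho)^2N\le 4N$. ∎

### 2.3. The Multi-Block Case

The next bound does not involve the number of blocks.

**Lemma 2.2.** *For a slab partition,*
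$$N-1\le\kappa_\delta S^2,\qquad S=\sum_{m\ge0}2^{m/2}\,\gamma\big(\delta+(2^m-1)h\big).$$
*When $K=2$, only the term $m=0$ is needed.*

*Proof.* We use the $H$ inner product throughout. Let $\mathcal L_k$ be the space of vectors supported on $\{x_i<a_k\}$, and $\mathcal R_k$ that of vectors supported on $\{x_i>a_{k+1}+\delta\}$. Under the isometry $u\mapsto A^{-1/2}u$, step $k$ projects $u_{k-1}$ orthogonally to $u_k=l_k+s_k\in\mathcal L_k\oplus\mathcal R_k$. Here $l_1=0$ and $s_K=0$.

Let $\Pi_k$ be the orthogonal projector onto $\mathcal L_k$, with $\Pi_k=0$ for $k\le1$. For $k\ge2$ put $t_k=s_{k-1}-s_k\in\mathcal R_{k-1}$. The vector $u_{k-1}-u_k=t_k-(l_k-l_{k-1})$ is orthogonal to $\mathcal L_k$, so $l_k-l_{k-1}=\Pi_kt_k$. Thus $u_K=\sum_k\Pi_kt_k$. By Lemma 2.1,
$$(1-\gamma(\delta)^2)\sum_k\|t_k\|^2\le\sum_k\|u_{k-1}-u_k\|^2\le\|u_0\|^2-\|u_K\|^2. \tag{2.3}$$

Now write $\Pi_k=\sum_{m\ge0}\Pi_{k,m}$, where $\Pi_{k,m}=\Pi_{k+1-2^m}-\Pi_{k+1-2^{m+1}}$. Lemma 2.1 gives
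$$\|\Pi_{k,m}t_k\|\le\gamma(\delta+(2^m-1)h)\,\|t_k\|.$$
For fixed $m$, the projectors $\Pi_{k,m}$ with $k$ in one residue class modulo $2^m$ have orthogonal ranges. Hence $\|\sum_k\Pi_{k,m}t_k\|^2\le2^m\sum_k\|\Pi_{k,m}t_k\|^2$, and so $\|u_K\|^2\le S^2\sum_k\|t_k\|^2$.

Combine this with (2.3), using $(1-\gamma(\delta)^2)^{-1}\le\kappa_\delta$ and $N-1=\varrho/(1-\varrho)$. ∎

## 3. Convergence of the IBMI Algorithm

It remains to bound $\kappa_\delta$. We do so by tapering $H$, which amounts to averaging its modulations, as in [5, 8]. For any matrix $M$, let $M(\xi)$ have entries $M_{ij}e^{\mathrm i\xi\cdot(x_i-x_j)}$. This matrix is unitarily similar to $M$.

**Lemma 3.1.** *We have $b(H)=b(A)$. Moreover, $b(A)\le b$ if and only if $A(\xi)\preceq e^{b|\xi|}A$ for all $\xi\in\mathbb R^d$. Consequently,*
$$e^{-w(\xi)}H\preceq H(\xi)\preceq e^{w(\xi)}H,\qquad w(\xi)=\min(b|\xi|,L). \tag{3.1}$$

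*Proof.* The first claim follows from $[X_e,H]=-H[X_e,A]H$. The bound $b(A)\le b$ says that $\pm\mathrm i[X_e,A]\preceq bA$ for all $e$. Conjugating by $e^{\mathrm isX_e}$ gives $\pm\frac{d}{ds}A(se)\preceq bA(se)$. Gronwall's inequality, applied to each quadratic form, yields $e^{-b|\xi|}A\preceq A(\xi)\preceq e^{b|\xi|}A$. The converse follows by differentiating at $\xi=0$. For (3.1), apply this to $H$ and note that $\kappa^{-1}H\preceq H(\xi)\preceq\kappa H$. ∎

We therefore need a function of short support whose Fourier transform $\hat\phi(\xi)=\int\phi(t)e^{\mathrm i\xi t}dt$ decays like $e^{-w/2}$. Our choice is related to the double exponential functions used in quadrature [16]. We will use
$$g(D)=\tfrac2\pi\arcsin(\operatorname{sech}D),\qquad g(D-s)\le e^sg(D)\quad(0\le s\le D). \tag{3.2}$$
The inequality holds because $-g'=\frac2\pi\operatorname{sech}\le g$.

**Lemma 3.2.** *Let $D>0$, and let $\phi$ be the restriction to $[-D,D]$ of*
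$$\Phi(t)=\operatorname{sech}(t/2)\,\exp\Big(-\frac L\pi\arcsin\frac{\cosh t}{\cosh D}\Big),$$
*extended by zero. Then $\hat\phi$ is real and even, $|\hat\phi|\le2\pi$, and*
$$\int_0^\infty\hat\phi(\xi)^2e^{\min(\pi\xi,L)}\,d\xi\le C. \tag{3.3}$$
*If $0<s\le\min(D,1)$ and $|\xi|\le1/\pi$, then*
$$\hat\phi(\xi)\ge c\,s\,e^{-Lg(D-s)/2}. \tag{3.4}$$

*Proof.* The first claims hold because $\phi$ is even and $0\le\phi\le\operatorname{sech}(t/2)$.

In the strip $0<\operatorname{Im}t<\pi/2$, the number $\cosh t/\cosh D$ has positive real part and avoids $[1,\infty)$. Its principal arcsine is therefore analytic there and extends continuously to the closed strip, with real part in $[0,\pi/2]$. The real part is $0$ on the upper edge, where $\cosh t$ is imaginary. It is $\pi/2$ on the real rays $|t|\ge D$. Also $|\operatorname{sech}(t/2)|\le\sqrt2\operatorname{sech}(\operatorname{Re}t/2)$ in the strip.

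Let $\phi_1(t)=\Phi(t+\mathrm i\pi/2)$, and let $\phi_2$ be the boundary value of $\Phi$ on the two rays, extended by zero. Then $\|\phi_1\|_2\le C$ and $\|\phi_2\|_2\le Ce^{-L/2}$. Cauchy's theorem gives
$$\hat\phi(\xi)=e^{-\pi\xi/2}\hat\phi_1(\xi)-\hat\phi_2(\xi).$$
The integrand in (3.3) is thus at most $2|\hat\phi_1|^2+2e^L|\hat\phi_2|^2$, and Plancherel's theorem proves (3.3).

The ratio $\phi(t)/\operatorname{sech}(t/2)$ is non-increasing in $|t|$, and the probability density proportional to $\operatorname{sech}(t/2)$ has variance $\pi^2$. Hence $\int t^2\phi\le\pi^2\int\phi$, which gives $\hat\phi(\xi)\ge\hat\phi(0)/2$ for $|\xi|\le1/\pi$. For $|t|\le s$ we have $\cosh D\ge\cosh t\,\cosh(D-s)$. By (3.2), $\phi(t)\ge c\,e^{-Lg(D-s)/2}$ on this interval, and (3.4) follows. ∎

**Theorem 3.3.** *Let $A$ be SPD with positions in $\mathbb R^d$. In the notation (1.1),*
$$\kappa_\delta\le C_d(1+\Lambda)^{d+1}e^\Lambda\quad(\delta\ge0),\qquad\quad \kappa_\delta\le1+\frac{C_d\,b}{\delta-\delta_*}\quad(\delta>\delta_*).$$
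*The first bound is met by a sum or integral of positive semidefinite matrices, each supported on the indices in a ball of diameter $\delta$.*

*Proof.* Rescale the positions so that $b=\pi$. Then $\Lambda=Lg(\delta/2)$ and $\delta_*=2\log L$. For $D,\eta>0$ with $D+(d+1)\eta=\delta/2$, put
$$W(\xi)=\hat\phi(|\xi|)\Big(\frac{\sin\eta|\xi|}{\eta|\xi|}\Big)^{d+1},\qquad\xi\in\mathbb R^d.$$
This is an even entire function of $|\xi|$. Since $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$, it extends to an entire function on $\mathbb C^d$ with $|W(\zeta)|\le2\pi e^{\delta|\operatorname{Im}\zeta|/2}$. It is also integrable on $\mathbb R^d$. By the Paley–Wiener theorem, $W$ is the Fourier transform of a real continuous function $v$ supported in the ball of radius $\delta/2$.

With $V_y=\operatorname{diag}(v(x_i-y))$, set
$$M=\int W(\xi)^2H(\xi)\,d\xi=(2\pi)^d\int V_yHV_y\,dy.$$
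This matrix has range $\delta$ and the stated form. By (3.1),
$$m_-H\preceq M\preceq m_+H,\qquad m_\pm=\int W^2e^{\pm w}\,d\xi,$$
so $\kappa_\delta\le m_+/m_-$. Using (3.3) in polar coordinates, and (3.4) on $|\xi|\le\min(1/\pi,1/\eta)$, we obtain
$$m_+\le C_d\,\eta^{1-d},\qquad m_-\ge c_d\,s^2e^{-Lg(D-s)}\min(1,\eta^{-d}) \tag{3.5}$$
for any $0<s\le\min(D,1)$.

For the first bound, let $s=1/(1+\Lambda)$, so that $\Lambda e^{2s}\le\Lambda+7$. If $\delta/2\le2s$, then (3.2) gives $L=Lg(0)\le\Lambda+7$, and we take $M=I$ instead. Otherwise choose $D=\delta/2-s$ and $\eta=s/(d+1)$. Then $Lg(D-s)\le\Lambda+7$, and (3.5) gives $m_+/m_-\le C_d\,s^{-d-1}e^\Lambda$.

For the second bound, note that $\Lambda\le4/\pi$ when $\delta\ge\delta_*$. The first bound therefore covers the case $\delta-\delta_*\le2(d+2)$. Otherwise choose $D=1+\log L$ and $s=1$. Then $\eta\ge1$, $\eta\ge c_d(\delta-\delta_*)$ and $m_-\ge c_d\eta^{-d}$. On $|\xi|\le1$ we use $e^w-e^{-w}\le C|\xi|$ and $|\hat\phi|\le2\pi$. On $|\xi|>1$ we use (3.3). This gives
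$$m_+-m_-\le C_d\,(\eta^{-d-1}+\eta^{-2d-2}),$$
so $m_+/m_-\le1+C_d/\eta$. ∎

The matrix $M$ is used only in the analysis. Lemma 2.2 converts its existence into a rate for the unmodified algorithm.

**Theorem 3.4.** *Let $A$ be SPD with positions in $\mathbb R$. For a slab partition with any number of blocks,*
$$N\le C\Big(1+\frac{b+\delta_*}{h}\Big)(1+\Lambda)^2e^\Lambda .$$
*If $h\ge\delta>\delta_*$, then $\varrho\le C\,b^2/(\delta-\delta_*)^2$.*

*Proof.* We have $\gamma\le1$, and Theorem 3.3 gives $\gamma(t)\le Cb/(t-\delta_*)$ for $t>\delta_*$. Let $J=1+(b+\delta_*)/h$. If $2^m\ge4J$, then $(2^m-1)h-\delta_*\ge2^{m-1}h$, so $\gamma(\delta+(2^m-1)h)\le CJ2^{-m}$. Hence $S\le C\sqrt J$ in Lemma 2.2, and the first claim follows from Theorem 3.3.

If $h\ge\delta>\delta_*$, then $\delta+(2^m-1)h-\delta_*\ge2^m(\delta-\delta_*)$. Thus $S\le Cb/(\delta-\delta_*)$. Since $\kappa_\delta\le C$ and $\varrho\le N-1$, the second claim follows. ∎

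## 4. Sharpness of the Bounds

Our examples are Toeplitz matrices. Let $f$ be an even $2\pi$-periodic function that lies between two positive constants. Let $\gamma_n$ be the cosine of the angle, in $L^2(d\theta/f)$, between the trigonometric polynomials with frequencies $\le0$ and those with frequencies $\ge n+1$. It is non-increasing in $n$, and $\gamma_n<1$ by the argument of Lemma 2.1.

Take the Toeplitz matrix with symbol $f$ on the indices $-P,\dots,P$, with blocks $\{j\le n\}$ and $\{j\ge1\}$. If the positions have spacing $\Delta$ and $n=\lfloor\delta/\Delta\rfloor$, these blocks form a slab partition with overlap $\delta$. Galerkin approximations of a coercive operator converge, so the inverse tends entrywise to the doubly infinite Toeplitz matrix with symbol $1/f$. Therefore
$$\liminf_{P\to\infty}\sqrt\varrho\ \ge\ \gamma_n. \tag{4.1}$$

Write $z=e^{\mathrm i\theta}$ and $1/f=|O|^2$, with $O$ an outer function. Every unit vector of the Hardy space $\mathbb H^1$ is a product of two unit vectors of $\mathbb H^2$, so
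$$\gamma_n=\sup\Big\{\Big|\frac1{2\pi}\int_{-\pi}^{\pi} z^{n+1}F_0\,\frac{\bar O}{O}\,d\theta\Big|:\ \|F_0\|_{\mathbb H^1}\le1\Big\}. \tag{4.2}$$
This formula and Step 1 below follow Helson and Sarason [9]. The facts we use about Hardy spaces and conjugate functions are in [6, Chapters II–IV].

**Lemma 4.1.** *Suppose that $e^w\le f\le3e^w$, where $w$ is $2\pi$-periodic and $\beta$-Lipschitz with $w(0)=0$. Let $0<\tau\le1/3$, let $\varphi$ be uniform on $(0,\pi)$, and put $\vartheta=2\arctan(\tau/\cos\varphi)$. Then*
$$\log\frac{1+\gamma_n}{1-\gamma_n}\ \ge\ \mathbb E\,w(\vartheta)-2n\tau-C\log(2+\beta\tau).$$

*Proof. Step 1: a trigonometric polynomial close to $1/f$.* By (4.2) and duality, there is $F\in\mathbb H^\infty$ with $|z^n\bar O/O-F|\le\gamma_n$ almost everywhere. Hence $z^{-n}FO^2f=e^{U+\mathrm iV}$, where
$$\log(1-\gamma_n)\le U\le\log(1+\gamma_n),\qquad |V|\le\arcsin\gamma_n<\pi/2.$$
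Let $\tilde V$ be the conjugate function of $V$. By Zygmund's theorem, $e^{\tilde V-\mathrm iV}\in\mathbb H^1$. The function
$$m=z^{-n}FO^2e^{\tilde V-\mathrm iV}=e^{U+\tilde V}/f \tag{4.3}$$
is thus non-negative and integrable, with no frequencies below $-n$. Being real, it is a trigonometric polynomial of degree at most $n$.

*Step 2: a bound for such polynomials.* We claim that, for every $\theta_0$,
$$\log m(\theta_0)\le\mathbb E\log m(\theta_0+\vartheta)+2n\tau. \tag{4.4}$$
We may assume that $m(\theta_0)>0$. In the variable $y=\tau\cot(\theta/2)$,
$$m(\theta_0+\theta)=m(\theta_0)\,(y^2+\tau^2)^{-n}\prod_{j=1}^{2n}(y-y_j)$$
for some complex $y_j$. At $\theta=\vartheta$ we have $y=\cos\varphi$. Recall that
$$\mathbb E\log|\cos\varphi-\zeta|=\log\big|\zeta+\sqrt{\zeta^2-1}\big|-\log2,$$
with the root chosen so that the first term on the right is non-negative. At $\zeta=\pm\mathrm i\tau$ that term is $\operatorname{arsinh}\tau\le\tau$. This proves (4.4).

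*Step 3: the conjugate function.* Let $\theta_0$ be uniform on $[-1/\beta,1/\beta]$ and independent of $\varphi$. Extend $V$ and $\tilde V$ harmonically to the disc, and put $r_0=(1-\tau)/(1+\tau)\ge1/2$.

Fix $\theta_0$ for the moment. If $e^{\mathrm i(\theta_0+\theta)}$ is distributed by harmonic measure at $r_0e^{\mathrm i\theta_0}$, then $y$ is a standard Cauchy variable. The law of $\cos\varphi$ has a density in $L^{3/2}$ relative to the Cauchy law. M. Riesz's inequality in $L^3$ holds for any harmonic measure on the circle, by conformal invariance. With Hölder's inequality, it gives
$$\big|\mathbb E_\varphi\tilde V(e^{\mathrm i(\theta_0+\vartheta)})-\tilde V(r_0e^{\mathrm i\theta_0})\big|\le C.$$
For $r_0\le s<1$, the Cauchy–Riemann equations and the gradient bound for bounded harmonic functions give
$$\Big|\frac d{ds}\mathbb E\,\tilde V(se^{\mathrm i\theta_0})\Big|=\frac\beta{2s}\big|V(se^{\mathrm i/\beta})-V(se^{-\mathrm i/\beta})\big|\le C\min\Big(\beta,\frac1{1-s}\Big).$$
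Integrating, and using $1-r_0\le2\tau$, we find
$$\big|\mathbb E\,\tilde V(e^{\mathrm i(\theta_0+\vartheta)})-\mathbb E\,\tilde V(e^{\mathrm i\theta_0})\big|\le C\log(2+\beta\tau).$$

Finally, substitute (4.3) into (4.4) and average over $\theta_0$. The oscillation of $U$ is at most $\log\frac{1+\gamma_n}{1-\gamma_n}$, and
$$\log f(\theta_0+\vartheta)-\log f(\theta_0)\ge w(\vartheta)-2-\log3.$$
The lemma follows. ∎

**Theorem 4.2.** *Let $b>0$, $\kappa\ge e$ and $\delta\ge0$. There is an SPD Toeplitz matrix $A$, with equally spaced positions, $b(A)\le b$ and $\operatorname{cond}_2(A)\le\kappa$, and a partition into two slabs with overlap $\delta$, such that*
$$\min(\kappa_\delta,4N)\ge(2+\Lambda)^{-C}e^\Lambda.$$

*Proof.* For large $\beta$, take $w(\theta)=\min(\beta|\theta|,L)$ on $[-\pi,\pi]$, the symbol $f=e^w$, and the spacing $\Delta=b/\beta$. Then $\operatorname{cond}_2(A)\le\kappa$. Modulation by $\xi$ shifts the symbol by $\Delta\xi$, so $b(A)\le b$ by Lemma 3.1.

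Put $D=\pi\delta/2b$ and $\tau=L\operatorname{sech}D/(2\beta)$. As $\beta\to\infty$, dominated convergence gives
$$\mathbb E\,w(\vartheta)\to L\,\mathbb E\min\Big(\frac{\operatorname{sech}D}{|\cos\varphi|},1\Big)=\frac{2L}\pi\big(D\operatorname{sech}D+\arcsin(\operatorname{sech}D)\big).$$
For $n=\lfloor\delta/\Delta\rfloor$ we have $2n\tau\le\frac{2L}\pi D\operatorname{sech}D$, which cancels the first term. The second term is $\Lambda$ by (3.2), and $\beta\tau\le\Lambda$. Apply Lemma 4.1, (4.1) and (2.2), with $\beta$ and then $P$ sufficiently large. ∎

**Remark 4.3.** We have $e^{-D}\le g(D)\le\frac4\pi e^{-D}$, so $\Lambda$ is comparable to $\exp(\pi(\delta_*-\delta)/2b)$. By Theorems 3.4 and 4.2, the worst-case two-block iteration count stays bounded if and only if $(\delta_*-\delta)/b$ stays bounded above. This is the sense in which $\delta_*$ is critical.

## 5. Application to Covariance Matrices

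For positions in $\mathbb R$, let $M\circ\psi$ be the matrix with entries $M_{ij}\psi(x_i-x_j)$. We say that an SPD matrix is of *RBF type* if
$$A=B\circ e^{-t^2/2\sigma^2}\quad\text{for some }B\succeq0.$$
An RBF matrix with length scale $\sigma$ at arbitrary points in any dimension has this form. One takes $x_i$ to be the coordinate in any chosen direction and puts the other directions into $B$. The class also allows a non-negative diagonal nugget, mixtures of shorter length scales, and products with other covariance kernels.

For these matrices we assume $L\ge3$ and write
$$\ell=\frac{2\sqrt2}\pi\,\sigma\sqrt L,\qquad Y=Le^{-\delta/\ell}.$$

### 5.1. The RBF Kernel at Arbitrary Points

We conjugate by real exponentials, following Combes and Thomas [3], and look for the largest exponent that preserves positivity.

**Lemma 5.1.** *Let $A$ be of RBF type with $\operatorname{cond}_2(A)\le e^L$, and let $b=\sigma\sqrt{2L}\,\big(1+\frac1{2L}\big)$. Then*
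$$A\circ\cosh(\pi t/2b)\succeq0. \tag{5.1}$$

*Proof.* Take $\sigma=1$, $\Omega=\sqrt{2L}$ and $a=\pi/2b$. Let $f$ be the standard normal density. For a real vector $u$, put $\mu(\omega)=u^\top B(\omega)u\ge0$. Then
$$u^\top A(\xi)u=\int f(\omega-\xi)\mu(\omega)\,d\omega,\qquad u^\top(A\circ\cosh at)u=e^{a^2/2}\int f(\omega)\cos(a\omega)\mu(\omega)\,d\omega.$$
Since $a\Omega<\pi/2$, we have $\cos a\omega\ge\cos a\Omega-a(|\omega|-\Omega)_+$. For $s\ge0$,
$$sf(\Omega+s)=se^{-\Omega s}e^{-L}f(s)\le\frac{e^{-L}}{e\Omega}f(s).$$
Using also $A(\pm\Omega)\preceq e^LA$, we obtain
$$\int f(\omega)\cos(a\omega)\mu(\omega)\,d\omega\ge\Big(\cos a\Omega-\frac{2a}{e\Omega}\Big)u^\top Au.$$
Now $a\Omega+a/\Omega=\pi/2$ and $a/\Omega\le\pi/6$. Hence $\cos a\Omega=\sin(a/\Omega)\ge3a/(\pi\Omega)$, and the right side is non-negative. ∎

Condition (5.1) bounds the commutator length. It also gives exponential accuracy beyond the critical overlap.

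**Lemma 5.2.** *If an SPD matrix $A$ with $\operatorname{cond}_2(A)\le e^L$ satisfies (5.1), then so does $H$. Moreover $b(A)\le b$, and for all $\delta\ge0$,*
$$\log\kappa_\delta\le C(L+D)e^{-D},\qquad D=\pi\delta/2b.$$

*Proof.* Rescale so that $b=\pi/2$ and $D=\delta$, and let $X=\operatorname{diag}(x_i)$. Condition (5.1) says that $Q+Q^\top\succeq0$ for $Q=e^XAe^{-X}$. Then
$$Q^{-1}+Q^{-\top}=Q^{-1}(Q+Q^\top)Q^{-\top}\succeq0,$$
that is, $B'=H\circ\cosh t\succeq0$. It follows that
$$H=B'\circ\operatorname{sech}t=\frac12\int\operatorname{sech}(\pi\xi/2)\,B'(\xi)\,d\xi. \tag{5.2}$$
The logarithm of the weight in (5.2) is $\pi/2$-Lipschitz, so Lemma 3.1 gives $b(A)=b(H)\le\pi/2$.

Put $\lambda=2(L+D)\operatorname{sech}D$ and $\zeta=\lambda\cosh t$, and define
$$\psi=1-(1-e^{-\zeta})^2,\qquad \psi_0=\min(\psi,\psi(D)).$$
As $\psi$ decreases in $|t|$, the matrix $M=H\circ(\psi-\psi_0)$ has range $D$. We estimate the two terms of
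$$H-M=B'\circ\nu+H\circ\psi_0,\qquad \nu=\lambda(1-e^{-\zeta})^2/\zeta.$$

The function $\nu$ is entire. On $|\operatorname{Im}t|\le\pi/2$ we have $\operatorname{Re}\zeta\ge0$, so $|\nu|\le\lambda\min(|\zeta|,4/|\zeta|)$. On the edges of this strip $|\zeta|=\lambda|\sinh\operatorname{Re}t|$, and the substitution $v=|\zeta|$ bounds the integral of $|\nu|$ along either edge by
$$2\lambda\int_0^\infty\min(1,4v^{-2})\,dv=8\lambda.$$
Shifting the contour gives $|\hat\nu(\xi)|\le8\lambda e^{-\pi|\xi|/2}$. Comparison with (5.2) shows that $\pm B'\circ\nu\preceq3\lambda H$.

For $t\ge D$ we have $\zeta\ge2(L+D)\cosh(t-D)$, so
$$\psi+|\psi'|\le2(1+\zeta)e^{-\zeta}\le4e^{-L-D}e^{-(t-D)^2/2}.$$
Thus $\|\hat\psi_0\|_1\le C(\|\psi_0\|_2+\|\psi_0'\|_2)\le C(1+D)e^{-L-D}$. Since $H(\xi)\preceq e^LH$, we get $\pm H\circ\psi_0\preceq C\lambda H$.

Altogether $\pm(H-M)\preceq C\lambda H$, which gives $\log\kappa_\delta\le C\lambda$ when $\lambda$ is below a small absolute constant. For larger $\lambda$, Theorem 3.3 gives the same bound, because $\Lambda\le L\operatorname{sech}D\le\lambda$. ∎

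**Theorem 5.3.** *Let $A$ be of RBF type with $\operatorname{cond}_2(A)\le e^L$, where $L\ge3$, and let $0\le\delta\le\ell L$. Then:*

1. *$\log\kappa_\delta\le CY$, and two slabs satisfy $\varrho\le\tanh^2(CY)$.*
2. *Every slab partition satisfies $N\le C\big(1+h^{-1}\ell\log L\big)e^{CY}$.*
3. *Every slab partition with $h\ge\delta\ge\ell\log L$ satisfies $\varrho\le CY^2$.*

*The constants do not depend on the points, their dimension or the number of blocks.*

*Proof.* With $b$ from Lemma 5.1, the number $D=\pi\delta/2b$ equals $(\delta/\ell)/(1+\frac1{2L})$. So $\delta/\ell-\frac12\le D\le L$, and $(L+D)e^{-D}\le CY$. Part 1 follows from Lemma 5.2 and (2.2). Part 2 follows from Theorem 3.4, since $\Lambda\le CY$ and $b+\delta_*\le C\ell\log L$.

In part 3 we have $D\ge1/2$, $\kappa_\delta\le C$ and $\delta+(2^m-1)h\ge2^m\delta$. As $\gamma(t)\le\frac12\log\kappa_t$, Lemma 5.2 gives
$$S\le C\sum_{m\ge0}2^{m/2}(L+2^mD)e^{-2^mD}\le C(L+D)e^{-D}\le CY.$$
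Now apply Lemma 2.2. ∎

### 5.2. The RBF Kernel at Equally Spaced Points

On a grid of spacing $\Delta$, the RBF matrix has entries $q^{(i-j)^2}$ with $q=e^{-\Delta^2/2\sigma^2}$. Changing the sign of alternate rows and columns does not affect $\varrho$, $\kappa_\delta$ or the spectrum. After this change, Jacobi's triple product and Poisson summation give two expressions for the symbol:
$$f(\theta)\propto\prod_{j\ge1}|1-q^{2j-1}z|^2\propto\sum_{k\in\mathbb Z}\exp\Big(-\frac{\sigma^2}{2\Delta^2}\big(\theta+(2k+1)\pi\big)^2\Big). \tag{5.3}$$

**Lemma 5.4.** *Let $y_n=q^{n+1}/(1-q^2)$. On any finite grid, two slabs sharing $n$ points satisfy $\varrho\le y_n^2$. If $y_n<1$, then $\gamma_n\ge y_n(1-y_n^2)$.*

*Proof.* The determinant of $H_{\mathcal I_1^c\cup\mathcal I_2^c}$, divided by those of its two diagonal blocks, is the product of the squared sines of the principal angles between $\mathbb R^{\mathcal I_1^c}$ and $\mathbb R^{\mathcal I_2^c}$. Jacobi's formula for complementary minors therefore gives
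$$1-\varrho\ge\frac{\det A\,\det A_{\mathcal I_1\cap\mathcal I_2}}{\det A_{\mathcal I_1}\det A_{\mathcal I_2}}.$$
By Vandermonde's formula, the matrix of $m$ consecutive points has determinant $\prod_{k\ge1}(1-q^{2k})^{(m-k)_+}$. In the quotient, the exponent of $1-q^{2k}$ lies between $0$ and $(k-n)_+$. Thus $\varrho\le\sum_k(k-n)_+q^{2k}=y_n^2$.

For the lower bound, put $z_j=q^{2j-1}$ and $[k]=\prod_{i=1}^k(1-q^{2i})$. In (4.2) we have
$$\frac{\bar O}{O}=\prod_{j\ge1}\frac{1-z_jz}{1-z_j/z},$$
and we take $F_0=(1-q^2)/(1-qz)^2$, which has norm one. If the product is cut after $J$ factors, the residues at $z_1,\dots,z_J$ evaluate the integral as
$$\sum_{j=1}^J(-1)^{j-1}\,\frac{[J+j-1]}{[J-j]}\,t_j,\qquad t_j=\frac{(1-q^2)\,q^{(2j-1)(n+1)+j(j-1)}}{[j]^2}.$$
Here $t_1=y_n$ and $t_{j+1}\le y_n^2t_j$. The quotients $[J+j-1]/[J-j]$ lie in $(0,1]$ and tend to $1$ as $J\to\infty$. The product converges uniformly on the circle, so $\gamma_n\ge\sum_j(-1)^{j-1}t_j\ge t_1-t_2$. ∎

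**Theorem 5.5.** *Let $L\ge3$ and $\delta\ge0$. The RBF matrix on a sufficiently long grid of spacing $\Delta=\pi\sigma/\sqrt{2L}$ has $\operatorname{cond}_2(A)\le e^L$ and $\log\kappa_\delta\ge cY$. It has a partition into two slabs with overlap $\delta$ for which $\varrho\ge\tanh^2(cY)$.*

*Proof.* Let $\beta=2L/\pi$ and $w(\theta)=\beta|\theta|-L\theta^2/\pi^2$ on $[-\pi,\pi]$. This function is $\beta$-Lipschitz. The largest term of the sum in (5.3) is $e^{w-L}$, and the whole sum is at most $2+2\sum_{k\ge1}e^{-4Lk^2}\le3$ times this term. So Lemma 4.1 applies after scaling $f$.

The product in (5.3) shows that $f$ is smallest at $0$ and largest at $\pi$. The sum shows that
$$f(\pi)/f(0)\le\tfrac12e^L\Big(1+2\sum_{k\ge1}e^{-4Lk^2}\Big)\le e^L,$$
which bounds the condition number.

Let $n=\lfloor\delta/\Delta\rfloor$, and note that $\Delta/\ell=\pi/2\beta=-\log q$. By (4.1) and (2.2), it suffices to prove that $\log\frac{1+\gamma_n}{1-\gamma_n}\ge cY$.

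The variable $\vartheta$ of Lemma 4.1 satisfies
$$\mathbb E|\vartheta|\ge\frac4\pi\int_\tau^1\arctan\frac\tau s\,ds\ge\frac{4\tau}\pi\Big(\log\frac1\tau-\frac16\Big),\qquad \mathbb E\,\vartheta^2\le C\int_0^{\pi/2}\min\Big(1,\frac{\tau^2}{s^2}\Big)ds\le C\tau.$$
Hence, for an absolute constant $C_1\ge1$,
$$\mathbb E\,w(\vartheta)-2n\tau\ge\frac{4\beta\tau}\pi\Big(\log\frac1\tau-C_1-\frac\delta\ell\Big). \tag{5.4}$$
Choose $\tau=e^{-\delta/\ell-C_1-1}$, so that $\beta\tau$ is a constant multiple of $Y$. Lemma 4.1 gives the lower bound $cY-C\log(2+Y)$. This is enough when $Y$ exceeds an absolute constant $Y_0$.

Now let $Y\le Y_0$. Since $q\ge e^{-\pi^2/12}$ and $1-q^2\le\pi^2/2L$, we have $y_n\ge cY$. If $y_n\le1/2$, Lemma 5.4 gives $\gamma_n\ge cY$. Otherwise let $n'>n$ be the first index with $y_{n'}\le1/2$. Then $y_{n'}\ge q/2$, so $\gamma_n\ge\gamma_{n'}\ge c\ge cY/Y_0$. ∎

**Corollary 5.6.** *Fix $\alpha>0$, let $\delta=\alpha\ell\log L$, and let $L\to\infty$. Take the worst case over all RBF matrices with condition number at most $e^L$ and all partitions into two slabs with overlap $\delta$. If $\alpha<1$, then $N=\exp\big(\Theta(L^{1-\alpha})\big)$. If $\alpha>1$, then $\varrho=\Theta(L^{2-2\alpha})$.*

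*Proof.* Here $Y=L^{1-\alpha}$. Apply Theorems 5.3 and 5.5. ∎

**Remark 5.7.** The worst conditioned RBF matrix in the hyper-parameter experiment of [13] has $p=2^{12}$, $\Delta\approx0.4354$, $\sigma=1.1$ and condition number $2.4\times10^{13}$. For two blocks sharing 5% of the points, so that $n=205$, Lemma 5.4 gives $\varrho<10^{-12}$. That experiment used four blocks, so this bound does not apply to it directly. It does suggest that the reported stagnation comes from rounding rather than slow contraction.

### 5.3. Partitioning into Boxes

In fixed dimension, the same overlap suffices for boxes.

**Corollary 5.8.** *Let $A$ be an RBF matrix at arbitrary points of $\mathbb R^d$, possibly with a nugget, with $\operatorname{cond}_2(A)\le e^L$ and $L\ge3$. Let the blocks consist of the points in the boxes $hk+[0,h+\delta]^d$, $k\in\mathbb Z^d$, where $h\ge\delta\ge\ell\log L$. Then $N\le C_d$ for every ordering of the blocks.*

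*Proof.* Lemmas 5.1 and 5.2 apply in every direction, so $b(A)\le b$ with $b$ as in Lemma 5.1, and $\Lambda\le C$. Every ball of diameter $\delta$ lies in a box. Theorem 3.3 therefore gives matrices $M_k\succeq0$, supported on the blocks, with $c_dH\preceq\sum_kM_k\preceq H$. Each $A^{1/2}M_kA^{1/2}$ is at most $I$ and has its range inside that of $P_k$, so it is at most $P_k$. Hence $\sum_kP_k\succeq c_dI$.

The norm $\|P_jP_k\|_2$ is the cosine of the angle between two blocks in the $A$ inner product. If $|j-k|_\infty=m\ge4$, the blocks are more than $(m-3)\ell\log L$ apart in some coordinate. Lemmas 2.1 and 5.2, with $A$ and $H$ interchanged, give $\|P_jP_k\|_2\le Ce^{-cm}$. So $\Gamma=\max_j\sum_k\|P_jP_k\|_2\le C_d$.

We finish with the standard argument of [18]. Number the blocks in their given order, and let $u_k=(I-P_k)u_{k-1}$ and $v_k=P_ku_{k-1}$. Then $P_ku_0=\sum_{j\le k}P_kP_jv_j$. By Schur's test,
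$$c_d\|u_0\|^2\le\sum_k\|P_ku_0\|^2\le\Gamma^2\sum_j\|v_j\|^2=\Gamma^2\big(\|u_0\|^2-\|u_K\|^2\big).$$
Thus $N\le\Gamma^2/c_d$. ∎

### 5.4. Other Kernels

Suppose that a stationary kernel has a spectral density whose logarithm is $b$-Lipschitz. Modulation shifts the density, so Lemma 3.1 gives $b(A)\le b$ for all points and nuggets. Theorems 3.3 and 3.4 then apply with a length that does not depend on $\kappa$.

For example, the Cauchy kernel $(1+t^2/b^2)^{-1}$ on the line has density proportional to $e^{-b|\omega|}$. On the grid of spacing $\pi b/L$, its symbol after the sign change is proportional to $\cosh\beta\theta$ on $[-\pi,\pi]$, with $\beta=L/\pi$. The condition number is therefore at most $e^L$. Inequality (5.4) holds with $w=\beta|\theta|$ and with $2b/\pi$ in place of $\ell$. On long grids it gives $\log(4N)\ge c\Lambda-C\log(2+\Lambda)$ for two slabs. The worst-case critical overlap for this kernel is thus $\frac{2b}\pi\log\log\kappa+O(b)$.

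## 6. Discussion

We have determined the worst-case trade between overlap and conditioning for IBMI. At fixed commutator length, the overlap that restores a bounded iteration count grows only like $\log\log\kappa$. Below that overlap, the power of $\kappa$ is exactly $\frac4\pi\arctan e^{-\pi\delta/2b}$. For RBF matrices, the results explain how a thin overlap can replace hundreds of iterations by one. Since $T$ is also the error operator of the multiplicative Schwarz method in the energy norm, the bounds apply to the solution of linear systems as well.

The results have several limits. They concern exact arithmetic and iteration counts, and do not reduce the cost of an iteration. The lower bounds are worst-case statements, so a particular matrix may need less overlap. The commutator length can be large: it grows like $\sqrt\kappa$ for a shifted discrete Laplacian, and Section 5.4 gives no bound for kernels with an unbounded spectral density, such as the kernel $(1+t^2)^{-1/2}$ used in [13]. For RBF matrices below the critical overlap, we have found the worst-case value of $\log N$ only up to a constant factor. It remains open to determine that constant, and to analyse the attainable accuracy in floating point, where the RBF kernel is known to be fragile [11].
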